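# From Time-$T$ Solution Operators to Dissipative Evolution Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural operators for evolution equations are usually trained at a single time lag $T$. We ask whether the time-$T$ solution operator determines the equation, and hence the dynamics at other lags. We study dissipative equations on the torus whose Fourier symbol, nonlinearity and forcing are all unknown. Our classes contain the two-dimensional Navier–Stokes equations, the Allen–Cahn equation, and the Cahn–Hilliard equation with polynomial or logarithmic potential. For every $T>0$, we prove that the time-$T$ operator determines the equation, and that this correspondence is bi-Lipschitz for an explicit norm on equations. Two equations that agree to accuracy $\varepsilon$ at time $T$ therefore agree to accuracy $O(\varepsilon)$ at each earlier time, and to the sharp accuracy $O(\varepsilon^{a/(2a+\beta)})$ uniformly in time. Here $a$ is the smoothness of the inputs and $\beta$ is the order of the dissipation. Nonlinearity is essential, since for linear equations the uniform bound is only logarithmic. We also find the exact order of the metric entropy of these operator classes, and we recover the whole evolution from a trained Fourier neural operator with polynomial sample complexity.

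## 1 Introduction

Chandramoorthy, Sanz-Alonso and Waniorek [6] showed that Fourier neural operators (FNOs) learn, from polynomially many samples, the time-$T$ solution operators $S_T$ of equations

$$\frac{du}{dt}+Au+N(u)=f \tag{1.1}$$

on the torus. Here $A$ is a Fourier multiplier with eigenvalues $\lambda_k\asymp|k|^\beta$, the nonlinearity $N$ is a differential operator applied to a pointwise function of $u$, and $f$ is a forcing. The learner knows none of these and sees only pairs $(u,S_Tu)$. The networks constructed in [6] emulate a time-stepping scheme, so they pass through all the intermediate states, but the learning guarantee concerns only the final state. This raises a converse question: having learned $S_T$, have we also learned the equation, and with it $S_t$ for other $t$?

Linear equations suggest that we have learned very little. Take $N=0$ and $f=0$, let the inputs range over the unit ball of $H^a$, and change $\lambda_{\pm k}$ from $|k|^\beta$ to $2|k|^\beta$. The output at time $T$ changes in $L^2$ by at most $\varepsilon\asymp|k|^{-a}e^{-T|k|^\beta}$. At a fixed time $t<T$ the change is $\varepsilon^{t/T}$ up to logarithms, and at $t=|k|^{-\beta}$ it is of order $(\log 1/\varepsilon)^{-a/\beta}$.

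We show that nonlinear equations behave much better. Two input waves with frequencies $k$ and $\ell-k$ and amplitude $|k|^{-a}$ die out in a time of order $|k|^{-\beta}$. Before they do, the nonlinearity mixes them into a low-frequency wave whose amplitude, of order $|k|^{-2a-\beta}$, records their lifetime. That wave survives until time $T$. Our main theorem shows that this mechanism gives the exact sensitivity of the solution operator:

$$\sup_u\|S_Tu-S'_Tu\|_{L^2}\;\asymp\;\sup_k\frac{|\lambda_k-\lambda'_k|}{(1+|k|)^{2a+2\beta}}+\|N-N'\|+\|f-f'\|_{H^{-\beta}}.$$

The right-hand side does not involve $T$, so all lags carry the same information up to constants.

The proof has three parts. First, the vector field that generates $S_T$ commutes with $S_T$, and this condition is linear in the vector field. Second, testing the condition on pairs of high-frequency waves shows that its only solutions are the multiples of the true field. Third, a quantitative form of the same test shows that approximate solutions are precompact, which turns uniqueness into Lipschitz stability. The argument needs no known equilibrium, no regularity of $k\mapsto\lambda_k$, and no smallness of $T$ or $f$.

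### 1.1 Related Works

**Learning evolution operators.** Besides [6], Taniguchi and Sonoda [16] prove generalization bounds for parabolic equations from observations spread over space and time, without identifying the equation. Schaeffer [15] gives upper and lower bounds on the number of parameters needed to approximate whole trajectories. These works do not infer one lag from another.

**Changing the time step.** The closest result is due to Li and Li [13]. For a first-order Duhamel model at fixed spatial resolution, they prove that agreement at *two* sufficiently small step sizes controls the other step sizes. They also show that one step size does not identify their model. They allow dispersion and more general nonlinearities than we do. Our results concern the exact flow, use *one* lag of arbitrary size, involve no spatial truncation, and allow a nonparametric symbol. For finite-dimensional systems, Zeng et al. [18] give a condition on the sampling rate that rules out aliasing of the generator.

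**Inverse problems.** For linear equations, the solution operator at one time has been used to recover diffusion coefficients [8, 14] and Schrödinger potentials [5]. Kaltenbacher and Rundell [9] recover a reaction term from final-time data when the diffusion and the source are known. We know of no earlier result that recovers the symbol, nonlinearity and forcing together from one lag, or that gives Lipschitz stability between lags.

**Origins of the techniques.** Using nonlinear wave interactions to solve inverse problems is an idea of Kurylev, Lassas and Uhlmann [11]. The transfer from high to low frequencies is the mechanism behind the norm inflation of Bourgain and Pavlović [4]. Studying a map through what commutes with it is classical in dynamics [10], and compactness–uniqueness arguments are standard in inverse problems. We also use the backward uniqueness argument of [3] and the Legendre expansion technique of [1, 7].

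### 1.2 Main Contributions and Outline

Section 2 defines the class of equations. Section 3 states the following results, which are proved in the appendices.

- **Uniqueness from one lag.** The time-$T$ operator on an arbitrarily small ball determines $A$, $N$ and $f$ (Theorem 3.1).
- **Two-sided stability.** We identify, up to constants, the distance between solution operators at one time and uniformly in time (Theorem 3.2). This gives sharp bounds for changing the lag (Corollary 3.3).
- **Exact metric entropy.** The time-$T$ operators have entropy of order $\varepsilon^{-d/(2a+\beta)}$ (Corollary 3.4).
- **Learning the whole evolution.** Any surrogate for $S_T$ with small mean-square error yields the equation and every $S_t$ at a polynomial rate (Theorem 3.5). Section 3.4 applies this to all four examples of [6].

## 2 Dissipative Models and Their Solution Operators

### 2.1 Background: Function Spaces and Operators

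Equip $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with normalized measure, and write $\langle k\rangle=(1+|k|^2)^{1/2}$. We treat two settings together.

- **(S) Scalar equations.** The frequency set $\mathsf K$ is $\mathbb Z^d$ or $\mathbb Z^d\setminus\{0\}$, and $e_k=e^{ik\cdot x}$.
- **(NS) Incompressible planar flow.** Here $d=2$, $\mathsf K=\mathbb Z^2\setminus\{0\}$, and $e_k=i|k|^{-1}k^\perp e^{ik\cdot x}$.

In both settings $\overline{e_k}=e_{-k}$. Let $H^\sigma$ be the complex space of sums $u=\sum_{k\in\mathsf K}u_ke_k$ with norm $\|u\|_\sigma^2=\sum\langle k\rangle^{2\sigma}|u_k|^2$, and let $H^\infty=\bigcap_\sigma H^\sigma$. We write $(\cdot,\cdot)$ for the $L^2$ inner product and $\mathcal P$ for the orthogonal projection onto $H^0$.

Fix $\beta,V>0$ and an integer $0\le s\le\beta/2$, as in [6]. Let $\mathsf N$ be a finite-dimensional real normed space of nonlinearities

$$N(u)=\mathcal P\sum_{|\alpha|\le s}\partial^\alpha g_\alpha(u),\qquad g_\alpha(0)=0,\quad g_\alpha'(0)=0.$$

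In (NS), $s=1$ and $\mathsf N$ consists of the maps $c_N\mathcal P\nabla\cdot(u\otimes u)$ with $c_N\in\mathbb R$. In (S), the $g_\alpha$ are real analytic near $[-V,V]$. For small $u$ we then have

$$N(u)=\mathcal P\sum_{j\ge2}\frac{q_j(D)u^j}{j!},\qquad q_j(k)=\sum_\alpha g_\alpha^{(j)}(0)(ik)^\alpha,$$

where $q_j(D)$ is the differential operator with symbol $q_j$.

**Definition 2.1.** In (NS), $N$ is *admissible* if $N\neq0$. In (S), $N$ is *admissible* unless there is $\gamma\in\mathbb R$ such that $q_{j+2}=j!\,\gamma^jq_2$ for all $j\ge1$.

The excluded scalar maps are $\mathcal Pq_2(D)g(u)$ with $g''(z)=1/(1-\gamma z)$. Every polynomial nonlinearity of degree at least three is admissible, and so is every nonzero odd nonlinearity.

A *field* is a map

$$Y(u)=\phi-Bu-\tilde N(u),$$

where $\phi\in H^{-\beta}$ is real, $\tilde N\in\mathsf N$, and $Be_k=b_ke_k$ for a real, even sequence $(b_k)$ of at most polynomial growth. For $\tau\ge0$, set

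$$\|Y\|_{[\tau]}=\sup_k\langle k\rangle^{-\beta-\tau}|b_k|+\|\tilde N\|+\|\phi\|_{-\beta}.$$

We identify equation (1.1) with the field $X(u)=f-Au-N(u)$.

### 2.2 Class of Equations

Fix $a>d/2$ and a bounded set $\mathsf U\subset H^a$ of real inputs that contains the real ball $\{\|u\|_a\le U_0\}$ for some $U_0>0$. Fix also $T,c_0,c_2>0$ and $c_1\ge0$, with $c_1=0$ in (NS). Finally, fix a compact set $\mathsf N_0\subset\mathsf N$ of admissible nonlinearities and a closed bounded set $\mathsf F\subset H^\infty$. The class $\Theta$ consists of the fields $X$ that satisfy the following condition.

**Condition 2.2.**

(I) *(Coefficients)* $c_0|k|^\beta-c_1\le\lambda_k\le c_2\langle k\rangle^\beta$ for all $k$, $N\in\mathsf N_0$, and $f\in\mathsf F$.

(II) *(Boundedness)* For every $u\in\mathsf U$, the solution $t\mapsto S_tu$ exists in $C([0,T];H^a)$ and satisfies $\|S_tu\|_{L^\infty}\le V$.

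We abbreviate $S=S_T$, write $S'_t$ for the solution operators of $X'$, and set

$$\mathsf d(S,S')=\sup_{u\in\mathsf U}\|Su-S'u\|_0.$$

Constants $C$ may depend on all the fixed data, but not on the members of $\Theta$. Since $\Theta$ is bounded in $\|\cdot\|_{[0]}$,

$$\|X-X'\|_{[\tau]}\le C\|X-X'\|_{[\tau']}^{\tau/\tau'}\qquad(0<\tau\le\tau',\ X,X'\in\Theta).\tag{2.1}$$

We say that $\Theta$ *has slack* if one of its members satisfies Condition 2.2 with strictly smaller $c_2$ and $V$. A nonempty class acquires slack when these two constants are slightly increased.

## 3 Recovering the Equation from One Time Lag

### 3.1 Uniqueness

The time derivative of a solution solves the linearized equation. For smooth $u$, the field $Y=X$ therefore satisfies the commutation identity

$$DS(u)\,Y(u)=Y(Su).\tag{3.1}$$

Both sides make sense for every field $Y$, because $DS(u)$ extends to $H^{-\beta}$ (Lemma A.3).

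**Theorem 3.1 (Uniqueness).** *Let $X\in\Theta$.*

*(a) If a field $Y$ satisfies (3.1) for all real trigonometric polynomials $u$ near $0$ in $H^a$, then $Y$ is a real multiple of $X$.*

*(b) If $X'\in\Theta$ and $S'=S$ on a neighborhood of $0$ in $\mathsf U$, then $X'=X$.*

Part (a) reduces identification to a linear problem: the equation spans the null space of a linear map built from $S$ and $DS$. Some restriction on the symbol is needed for part (b). If complex symbols were allowed and $f=0$, adding a drift $c\cdot\nabla u$ with $cT\in2\pi\mathbb Z^d$ would leave $S$ unchanged. The proof is in Appendix C.1.

### 3.2 Stability Bound

**Theorem 3.2 (Stability Bound).** *For all $X,X'\in\Theta$ and $0<t\le T$,*

$$C_t^{-1}\|X-X'\|_{[2a+\beta]}\le\mathsf d(S_t,S'_t)\le C_t\|X-X'\|_{[2a+\beta]},\tag{3.2}$$

*and*

$$C^{-1}\|X-X'\|_{[a]}\le\sup_{0\le t\le T}\mathsf d(S_t,S'_t)\le C\|X-X'\|_{[a]}.\tag{3.3}$$

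These bounds are global: the two equations need not be close. The proof, in Appendix C.2, uses compactness and does not give explicit constants in the lower bounds. The next two corollaries are proved in Appendix C.3.

**Corollary 3.3 (Changing the Lag).** *For all $X,X'\in\Theta$ and $t_1,t_2\in(0,T]$,*

$$\mathsf d(S_{t_2},S'_{t_2})\le C_{t_1,t_2}\,\mathsf d(S_{t_1},S'_{t_1}),\qquad\sup_{t\le T}\mathsf d(S_t,S'_t)\le C_{t_1}\,\mathsf d(S_{t_1},S'_{t_1})^{\frac a{2a+\beta}}.$$

*If $\Theta$ has slack, the exponent $a/(2a+\beta)$ cannot be increased.*

The example in the introduction shows that both inequalities fail when $N=0$.

**Corollary 3.4 (Metric Entropy).** *Let $\mathsf M(\varepsilon)$ be the $\varepsilon$-covering number of $\{S_T:X\in\Theta\}$ in the metric $\mathsf d$. If $\Theta$ has slack, then*

$$\log\mathsf M(\varepsilon)\asymp\varepsilon^{-d/(2a+\beta)}\qquad(\varepsilon\to0).$$

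For comparison, [6] obtains the upper bound $\varepsilon^{-4-d/a}$, up to logarithms, for its polynomial class. That class is defined through spectral schemes, and it also allows systems and rough forcing.

### 3.3 Learning Bound

Learning guarantees usually control a mean-square error. Let $\mu$ be the law of the random Fourier series

$$u=U_1\sum_{k\in\mathsf K}\langle k\rangle^{-r}y_k\,(\operatorname{Re}e_k+\operatorname{Im}e_k),\qquad y_k\ \text{i.i.d. uniform on }[-1,1].\tag{3.4}$$

We assume that $r>a+3d/2$ and that $U_1>0$ is such that $\operatorname{supp}\mu\subset\mathsf U$. The risk of a surrogate $\Psi$ is $\mathcal L(\Psi,S)=\mathbb E_{u\sim\mu}\|\Psi(u)-Su\|_0^2$. We extract an equation from $\Psi$ by setting

$$\hat X\in\operatorname*{arg\,min}_{X'\in\Theta}\mathcal L(\Psi,S').\tag{3.5}$$

A minimizer exists by Lemmas A.2 and A.3. Its definition involves only $\Psi$, $\mu$ and $\Theta$, so no new data are needed. We make no claim about the cost of computing it.

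**Theorem 3.5 (Learning Bound).** *Let $0<\kappa<\frac{r-a-3d/2}{r-a-d}$. For every $X\in\Theta$ and every $\Psi$ with finite risk, the equation $\hat X$ and its solution operators $\hat S_t$ satisfy*

$$\|\hat X-X\|_{[2r+\beta]}\le C\,\mathcal L(\Psi,S)^{\kappa/2},\qquad\sup_{t\le T}\mathsf d(\hat S_t,S_t)\le C\,\mathcal L(\Psi,S)^{\frac{\kappa a}{4r+2\beta}}.$$

An average error at one time thus controls the worst-case error at all times. This includes inputs in $\mathsf U$ that are much rougher than any training input. The proof is in Appendix C.4.

### 3.4 Examples: Recovering Dissipative PDEs

Each of the following equations, with $\nu>0$ and $d=2$, belongs to a class $\Theta$.

**Navier–Stokes equations.** Take setting (NS) with $\beta=2$, $a=2$, $\lambda_k=\nu|k|^2$, $c_N=1$ and smooth $f$. Condition (II) follows from the enstrophy estimate recalled at the end of Appendix C.1.

**Allen–Cahn equation.** Take $\beta=2$, $a=4$, $\lambda_k=\nu|k|^2-1$ and $N(u)=u^3$. Condition (II) follows from the maximum principle.

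**Cahn–Hilliard equation.** On mean-zero functions, take $\beta=4$, $a=4$, $\lambda_k=\nu|k|^4-|k|^2$ and $N(u)=-\Delta u^3$. Solutions starting in a bounded subset of $H^2$ stay bounded in $H^2$ [17, Chapter III], which gives (II).

**Logarithmic Cahn–Hilliard equation.** For temperatures $0<\theta<\theta_c$ and mean-zero functions, take $\beta=4$, $a=5$ and

$$\lambda_k=\nu|k|^4-(\theta_c-\theta)|k|^2,\qquad N(u)=-\theta\Delta(\operatorname{artanh}u-u).$$

This $N$ is odd, hence admissible. Solutions with data bounded in $H^5$ and $\|u\|_{L^\infty}\le1-\delta_0$ stay uniformly away from $\pm1$; see [12] and [6, Section 4.4]. So (II) holds with some $V<1$.

For these equations, [6, Sections 3.4 and 4.4] states that the FNO empirical risk minimizer built from $M$ samples has risk at most $CM^{-\xi}$ with probability at least $1-1/M$, for large $M$. The exponent is $\xi=1/8$ in the first example, $\xi=1/7$ in the next two, and any $\xi<1/7$ in the last. Theorem 3.5 turns these rates into the following bound.

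**Corollary 3.6 (Learning the Whole Evolution).** *In each example, let the inputs have law (3.4). On the event that the trained FNO has risk at most $CM^{-\xi}$, the equation (3.5) satisfies*

$$\sup_{t\le T}\ \sup_{u\in\mathsf U}\|\hat S_tu-S_tu\|_{L^2}\le CM^{-\frac{\xi\kappa a}{4r+2\beta}}.$$

## 4 Conclusions

For the nonlinear equations considered here, the solution operator at one lag determines the equation and every other lag with Lipschitz stability. The nonlinearity stores information about fast modes in slow ones, where dissipation does not erase it.

Several cases remain open. We do not treat general systems, nonparametric nonlinearities, or the scalar family excluded in Definition 2.1, which contains the purely quadratic equations. It would also be useful to know how the constants depend on $T$ and on the viscosity.

## A Background on Parabolic Estimates

Let $\mathcal E^\sigma(I)=C(I;H^\sigma)\cap L^2(I;H^{\sigma+\beta/2})$, with $I=[0,T]$ unless stated otherwise. Fix a compact convex complex neighborhood $\Omega$ of the real values $|z|\le V$, near which all the $g_\alpha$ are holomorphic. We use two classical facts about Sobolev norms [2, Section 2.8].

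- **Products.** If $m>d/2$ and $|\sigma|\le m$, then $\|cw\|_\sigma\le C\|c\|_m\|w\|_\sigma$.
- **Compositions.** If $g$ is smooth near $\Omega$, $g(0)=0$, $\sigma\ge0$, and $u$ takes values in $\Omega$, then $\|g(u)\|_\sigma\le C\|u\|_\sigma$.

Let $u,v$ take values in $\Omega$. Since $s\le\beta/2$, every $N\in\mathsf N$ satisfies

$$\|N(u)\|_{\sigma-\beta/2}\le C\|N\|\,\|u\|_\sigma\qquad(\sigma\ge0),\tag{A.1}$$

$$\|N(u)-N(v)\|_{\sigma-\beta/2}\le C\|N\|\,(\|u\|_\sigma+\|v\|_\sigma)\|u-v\|_\sigma\qquad(\sigma>d/2).\tag{A.2}$$

Since the $g_\alpha$ are Lipschitz on $\Omega$, every $X\in\Theta$ also satisfies

$$\|X(u)-X(v)\|_{-\beta}\le C\|u-v\|_0.\tag{A.3}$$

**Lemma A.1 (Energy Estimate).** *Let $A$ satisfy (I), let $\sigma\in\mathbb R$, and suppose that $\int_0^T\|K(t)\|^2_{H^\sigma\to H^{\sigma-\beta/2}}\,dt\le C$. Then the initial value problem for $\dot w+Aw+Kw=F$ is well posed in $\mathcal E^\sigma$, and*

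$$\|w\|_{\mathcal E^\sigma}\le C\big(\|w(0)\|_\sigma+\|F\|_{L^2H^{\sigma-\beta/2}}\big).$$

*If $F=0$ and the hypothesis holds for all $\sigma\in[\sigma_0,\sigma_1]$, then $\|w\|_{\mathcal E^{\sigma_1}([t_0,T])}\le C_{t_0}\|w(0)\|_{\sigma_0}$ for every $t_0>0$.*

*Proof.* Pairing the equation with $w$ in $H^\sigma$ and using Young's inequality gives

$$\tfrac{d}{dt}\|w\|_\sigma^2+c\|w\|_{\sigma+\beta/2}^2\le C(1+\|K\|^2)\|w\|_\sigma^2+C\|F\|_{\sigma-\beta/2}^2.$$

Galerkin approximation and Gronwall's inequality prove the first claim. For the second, restart at a time when $\|w\|^2_{\sigma+\beta/2}$ is at most its average over a short interval. This gains $\beta/2$ derivatives, and we repeat it finitely many times. ∎

**Lemma A.2 (Well-Posedness).** *There is $\delta\in(0,U_0]$ such that the following hold, where $\mathcal O$ is the open $\delta$-neighborhood of $\mathsf U$ in the complex space $H^a$.*

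*(a) For $X\in\Theta$, each $S_t$ extends holomorphically to $\mathcal O$. The trajectories take values in $\Omega$ and are uniformly bounded in $\mathcal E^a$. They are uniformly bounded in every $H^m$ on $[t_0,T]$ for each $t_0>0$, and on $[0,T]$ if the data range over a bounded subset of $H^\infty$.*

*(b) The class $\Theta$ is compact in $\|\cdot\|_{[\tau]}$ for every $\tau>0$.*

*(c) Suppose that $X\in\Theta$ satisfies (II) with a constant smaller than $V$. Then there is $k_0$ such that $\Theta$ contains every field that satisfies (I) and differs from $X$ only in the $\lambda_k$ with $|k|\ge k_0$.*

*Proof.* Let $X$ satisfy (I) and let $d/2<\sigma\le a$. By (A.2) and Lemma A.1, Picard iteration gives a local solution in $\mathcal E^\sigma$ that is holomorphic in the data. While the solution takes values in $\Omega$, (A.1) gives the energy inequality above at every nonnegative Sobolev index. This yields continuation, persistence of regularity and, by restarting, smoothing.

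Let $v$ be a real function, bounded in $\mathcal E^\sigma$, with $|v|\le V$. Put

$$\eta=\|u-v(0)\|_\sigma+\|\dot v-X(v)\|_{L^2H^{\sigma-\beta/2}}.$$

Apply (A.2) and the energy inequality to the difference between $v$ and the solution starting from $u$. If $\eta$ is small, a continuity argument shows that this solution exists on $[0,T]$ and that

$$\sup_t\|S_tu-v(t)\|_{L^\infty}\le C\sup_t\|S_tu-v(t)\|_\sigma\le C\eta.$$

Taking $\sigma=a$ and letting $v$ be a trajectory from $\mathsf U$ proves (a).

Now take $\sigma<a$, and let $v$ be the trajectory from $u\in\mathsf U$ of some $X'\in\Theta$. Then $\eta\le C\|X-X'\|_{[a-\sigma]}+C\|f-f'\|_a$. The fields satisfying (I) form a compact set in every $\|\cdot\|_{[\tau]}$ with $\tau>0$, and within that set this bound tends to zero as $X'\to X$. Hence (II) is a closed condition, which proves (b). For two fields related as in (c), the bound is $O(k_0^{\sigma-a})$, which proves (c). ∎

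**Lemma A.3 (Comparison of Two Equations).** *Let $X,X'\in\Theta$, $Y=X'-X$, $u\in\mathcal O$ and $0<t\le T$. Then*

$$\|S'_tu-S_tu\|_0\le\min\big\{C\|Y\|_{[a]},\ C_t\|Y\|_{[2a+\beta]}\big\},\qquad\|DS_t(u)h\|_0\le C_t\|h\|_{-a-\beta}.$$

*Proof.* Let $v,v'$ be the two trajectories from $u$, and set $K=\int_0^1DN(v+\vartheta(v'-v))\,d\vartheta$. The difference $z=v'-v$ solves $\dot z+Az+Kz=Y(v')$ with $z(0)=0$. Given $\chi$ with $\|\chi\|_0=1$, let $\psi$ solve the adjoint equation $-\dot\psi+A\psi+K^*\psi=0$ on $[0,t]$ with $\psi(t)=\chi$. Then

$$(S'_tu-S_tu,\chi)=\int_0^t(Y(v'),\psi).\tag{A.4}$$

We have $K^*=\mathcal P\sum_{|\alpha|\le s}c_\alpha\partial^\alpha$, where the $c_\alpha$ are bounded in $L^\infty$ and in $L^2(0,T;H^{a+\beta/2})$. By the product estimate, Lemma A.1 applies backward in time for all $\sigma\in[0,a+\beta]$. Therefore

$$\|\psi\|_{\mathcal E^0([0,t])}\le C,\qquad\|\psi\|_{\mathcal E^{a+\beta}([0,t/2])}\le C_t.$$

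Moreover, $A\int_0^t\psi=\chi-\psi(0)-\int_0^tK^*\psi$ is bounded in $H^0$, so $\int_0^t\psi$ is bounded in $H^\beta$. The parts $\phi$ and $\tilde N$ of $Y$ thus contribute at most $C(\|\phi\|_{-\beta}+\|\tilde N\|)$ to (A.4).

It remains to bound $\int(Bv',\psi)$. Pairing $v'\in L^2H^{a+\beta/2}$ with $\psi\in L^2H^{\beta/2}$ gives the bound $C\|Y\|_{[a]}$. For the other bound, split the integral at $t/2$. On $[0,t/2]$ we have $\psi\in L^2H^{a+3\beta/2}$, so $v'$ and $\psi$ together carry $2a+2\beta$ derivatives. On $[t/2,t]$, $v'$ alone is bounded in $H^{2a+2\beta}$. This gives $C_t\|Y\|_{[2a+\beta]}$.

Finally, when $X'=X$ we have $(DS_t(u)h,\chi)=(h,\psi(0))$ and $\|\psi(0)\|_{a+\beta}\le C_t$. ∎

## B Response to High-Frequency Inputs

We write $\lambda_{k,\ell}=\lambda_k+\lambda_{\ell-k}$ and $b_{k,\ell}=b_k+b_{\ell-k}$. An even sequence can be recovered from these sums:

$$2b_k=b_{k,\ell}+b_{k,2\ell}-b_{k-\ell,\ell}.\tag{B.1}$$

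**Lemma B.1 (Two-Wave Response).** *Fix $\chi\in H^\infty$ and $\ell\in\mathsf K$. The following hold uniformly for $X\in\Theta$ and for $u$ in any subset of $\mathcal O$ that is bounded in $H^\infty$.*

*(a) The operator $DS(u)$ is bounded from $H^{-m}$ to $H^m$ for every $m$, and it is injective on $H^\infty$.*

*(b) $|(D^2S(u)[h_1,h_2],\chi)|\le C\|h_1\|_{-\beta/2}\|h_2\|_{-\beta/2}$.*

*(c) As $|k|\to\infty$,*

$$\big(\lambda_{k,\ell}D^2S(u)[e_k,e_{\ell-k}]+DS(u)D^2N(u)[e_k,e_{\ell-k}],\ \chi\big)=O(|k|^{-\beta/2}).$$

*Proof.* Let $v(t)=S_tu$ and $K=DN(v)$. Since $v$ is smooth, Lemma A.1 applies to the linearized equation $\dot w+Aw+Kw=0$ and to its adjoint, for every $\sigma$. This gives the bounds in (a).

For injectivity we follow [3]. Put $\tilde A=A+c_1+1$ and write the linearized equation as $\dot w+\tilde Aw=F$. Since $s\le\beta/2$, we have $\|F\|_0^2\le C(\tilde Aw,w)$. While $w\ne0$, the quotient $Q=(\tilde Aw,w)/\|w\|_0^2$ satisfies

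$$\tfrac12\dot Q\,\|w\|_0^2=-\|\tilde Aw-Qw\|_0^2+\operatorname{Re}(F,\tilde Aw-Qw)\le\tfrac14\|F\|_0^2\le CQ\|w\|_0^2.$$

So $Q$ stays bounded. Since $\frac d{dt}\log\|w\|_0\ge-Q-C\sqrt Q$, a nonzero solution cannot reach zero.

For (b), let $w_i(t)=DS_t(u)h_i$, and let $\psi$ solve the adjoint equation with $\psi(T)=\chi$. Then

$$(D^2S(u)[h_1,h_2],\chi)=-\int_0^T(D^2N(v)[w_1,w_2],\psi)\,dt.$$

Moving the derivatives onto the smooth function $\psi$ bounds the integrand by $C\|w_1\|_0\|w_2\|_0$. Lemma A.1 with $\sigma=-\beta/2$ gives $\|w_i\|_{L^2H^0}\le C\|h_i\|_{-\beta/2}$, which proves (b).

For (c), the remainder $DS_t(u)e_k-e^{-\lambda_kt}e_k$ solves the linearized equation with zero data and source $-e^{-\lambda_kt}Ke_k$. Since $\|Ke_k\|_{-\beta}\le C|k|^{-\beta/2}$, this source is $O(|k|^{-\beta})$ in $L^2H^{-\beta}$. The remainder is therefore $O(|k|^{-\beta})$ in $L^2H^0$, while the main term is $O(|k|^{-\beta/2})$. The same holds for $e_{\ell-k}$, so

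$$(D^2S(u)[e_k,e_{\ell-k}],\chi)=-\int_0^Te^{-\lambda_{k,\ell}t}G(t)\,dt+O(|k|^{-3\beta/2}),$$

where $G(t)=(D^2N(v(t))[e_k,e_{\ell-k}],\psi(t))$. The function $G$ is bounded and Lipschitz uniformly in $k$, because $|e_k|=1$ pointwise and $v,\psi,\dot v,\dot\psi$ are bounded in every $H^m$. The integral is thus $G(0)/\lambda_{k,\ell}+O(|k|^{-2\beta})$. Since $\psi(0)=DS(u)^*\chi$, this proves (c). ∎

Let $\mathcal B\subset\mathcal O$ be the complex ball $\{\|u\|_a<\delta/4\}$. A *test point* is a trigonometric polynomial in $\mathcal B$. For a unit vector $\omega$, we say that $k\to\infty$ *along* $\omega$ if $|k|\to\infty$ and $k/|k|\to\omega$. In this limit, $D^2N(u)[e_k,e_{\ell-k}]$ converges to

$$\Gamma_\ell(u)=\begin{cases}\mathcal P\sum_{j\ge0}q_{j+2}(D)(u^je_\ell)/j!&\text{in (S), for small }u,\\[3pt]2c_N|\ell|^{-1}(\ell\cdot\omega)(\ell\cdot\omega^\perp)\,e_\ell&\text{in (NS).}\end{cases}\tag{B.2}$$

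In (S) the expression does not depend on $k$ at all. In (NS) the formula follows from $e_k\otimes e_{\ell-k}\to\omega^\perp\otimes\omega^\perp e^{i\ell\cdot x}$.

Call $\ell$ *active* for $\omega$ if $\Gamma_\ell$ is nonzero at some test point. In (S), admissibility gives an index $J\ge3$ with $q_J\not\equiv0$. Evaluating at $u=ze_m$, with $z$ small and $m$ suitably chosen, shows that every $\ell\in\mathsf K$ is active. In (NS), $\ell$ is active unless it is parallel or perpendicular to $\omega$. In both settings, every $\omega$ admits an $\ell$ such that $\ell$ and $2\ell$ are active.

Set

$$W_k(u)=-\lambda_{k,\ell}D^2S(u)[e_k,e_{\ell-k}],\qquad W(u)=DS(u)\Gamma_\ell(u).$$

Let $u$ be a test point and $h\in H^\infty$. Lemma B.1(c) and Cauchy's formula on a small disc $\{u+\zeta h\}$ give

$$W_k(u)\to W(u),\qquad DW_k(u)h\to DW(u)h\tag{B.3}$$

in each Fourier coefficient, as $k\to\infty$ along $\omega$. If $\ell$ is active, injectivity of $DS(u)$ shows that $W$ is nonzero at some test point.

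## C Supplementary Materials for Section 3

Throughout this appendix, $h_1=e_k$ and $h_2=e_{\ell-k}$. Derivatives are evaluated at $u$ unless another argument is shown.

### C.1 Proof of Uniqueness

*Proof of Theorem 3.1.* We first deduce (b) from (a). If $S'=S$ near $0$, then $Y=X'$ satisfies (3.1), so $X'=\rho X$. Both symbols are positive at high frequencies, so $\rho>0$, and by symmetry we may assume $\rho\le1$. Then $S'_T=S_{\rho T}$, and hence $DS_T(0)=DS_{\rho T}(0)$. The linearized propagator from time $\rho T$ to time $T$ therefore fixes every vector in the range of $DS_T(0)$. This range is infinite-dimensional by Lemma B.1(a). If $\rho<1$, the propagator is compact on $H^0$ by Lemma A.1, which is impossible. Thus $\rho=1$.

We turn to (a). By holomorphy on finite-dimensional subspaces, (3.1) holds at every test point. At $u=0$ it reads

$$\phi=DS(0)\phi+BS(0)+\tilde N(S(0)),$$

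so $\phi\in H^\infty$. Differentiating (3.1) in the directions $h_1$ and $h_2$ gives

$$\begin{aligned}&D^3S[Y,h_1,h_2]+D^2S[DYh_1,h_2]+D^2S[h_1,DYh_2]+DS\,D^2Y[h_1,h_2]\\&\qquad=DY(Su)\,D^2S[h_1,h_2]+D^2Y(Su)[DSh_1,DSh_2].\end{aligned}\tag{C.1}$$

**Step 1: $\tilde N$ is a multiple of $N$.** In (NS) this is automatic, so consider (S). Pair (C.1) with a fixed $e_n$ and let $k\to\infty$.

The first term on the left tends to zero by Lemma B.1(b) and Cauchy's formula. The first term on the right tends to zero by Lemma B.1(b) with $\chi=DY(Su)^*e_n$. The last term tends to zero by Lemma B.1(a).

Next, $DYh_1=-b_kh_1-D\tilde Nh_1$, and $D\tilde Nh_1$ is bounded in $H^{-\beta/2}$. By Lemma B.1(b), this second part contributes $O(|k|^{-\beta/2})$. The same applies to $h_2$. What remains of (C.1) is

$$\frac{b_{k,\ell}}{\lambda_{k,\ell}}W_k(u)\to DS(u)\tilde\Gamma_\ell(u)$$

in each coefficient, where $\tilde\Gamma_\ell$ is (B.2) for $\tilde N$.

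At a test point where $W\ne0$, this shows that $b_{k,\ell}/\lambda_{k,\ell}$ has a real limit $\rho_\ell$. Injectivity of $DS(u)$ then gives $\tilde\Gamma_\ell=\rho_\ell\Gamma_\ell$ at every test point. Taking $u=ze_m$ and comparing powers of $z$, we obtain

$$\tilde q_{j+2}(\ell+jm)=\rho_\ell\,q_{j+2}(\ell+jm)\qquad(\ell,\,m,\,\ell+jm\in\mathsf K).$$

For $j\ge1$, varying $m$ shows that $\tilde q_{j+2}=\rho_\ell q_{j+2}$ as polynomials. The case $j=J-2$ shows that $\rho_\ell=\rho$ does not depend on $\ell$. The case $j=0$ then gives $\tilde q_2=\rho q_2$. Hence $\tilde N=\rho N$.

Replace $Y$ by $Y-\rho X$. We may now assume that $Y(u)=\phi-Bu$, and we must show that $Y=0$.

**Step 2: an identity that does not involve $S$.** Fix $\omega$ and an active $\ell$. Equation (C.1) becomes

$$DW_k(u)Y(u)+BW_k(u)=b_{k,\ell}W_k(u).$$

By (B.3) at a test point where $W\ne0$, the number $b_{k,\ell}$ converges as $k\to\infty$ along $\omega$. Applying this to an active pair $\ell,2\ell$ and using (B.1), we find that $b_k$ has a limit $b_\infty$ along $\omega$. Thus, for every active $\ell$,

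$$DW(u)Y(u)+BW(u)=2b_\infty W(u).$$

By the product rule, $DW\,Y=D^2S[Y,\Gamma_\ell]+DS\,(D\Gamma_\ell\,Y)$. Differentiating (3.1) once gives

$$D^2S[Y,h]+B\,DS\,h=DS\,Bh,$$

first for trigonometric polynomials $h$ and then, by continuity, for $h=\Gamma_\ell(u)$. We combine these three identities and cancel the injective operator $DS(u)$. The result is

$$D\Gamma_\ell(u)[\phi-Bu]+B\Gamma_\ell(u)=2b_\infty\Gamma_\ell(u).\tag{C.2}$$

**Step 3: the scalar case.** Put $u=ze_m$ and $n=\ell+jm$. The coefficient of $z^j/j!$ in (C.2) gives

$$\mathcal Pq_{j+3}(D)(\phi e_n)+(b_n-jb_m-2b_\infty)\,q_{j+2}(n)\,e_n=0\qquad(m,\,n,\,n-jm\in\mathsf K).$$

First take $j=J-3$, and look at the frequency $n+m'$ for a given $m'\ne0$. Choosing $n$ with $n+m'\ne0$ and $q_J(n+m')\ne0$ shows that $\phi_{m'}=0$. So $\phi$ is a real constant, and

$$\phi\,q_{j+3}(n)+(b_n-jb_m-2b_\infty)\,q_{j+2}(n)=0.$$

Next take $j=J-2\ge1$. Given $m,m'\in\mathsf K$, choose $n\notin\{0,jm,jm'\}$ with $q_J(n)\ne0$. Comparing the identities for $m$ and $m'$ gives $b_m=b_{m'}$. Hence $b_k=b_\infty$ for all $k$, and

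$$\phi\,q_{j+3}=(j+1)\,b_\infty\,q_{j+2}\qquad(j\ge0).$$

If $\phi\ne0$, then $q_{j+2}=j!\,(b_\infty/\phi)^jq_2$ for all $j$, contrary to admissibility. So $\phi=0$, and the case $j=J-2$ gives $b_\infty=0$. Thus $Y=0$.

**Step 4: the Navier–Stokes case.** Here $\Gamma_\ell$ is a constant multiple of $e_\ell$, so (C.2) says that $b_\ell=2b_\infty$ for every active $\ell$. Letting $\ell\to\infty$ along $\omega$ through active frequencies gives $b_\infty=2b_\infty$, so $b_\infty=0$. Every $\ell$ is active for some $\omega$, so $B=0$. By (3.1) and density, $DS(u)\phi=\phi$ on $\mathcal B$.

In this setting $S$ is defined for all real $u\in H^a$. Indeed, $(N(v),\Delta v)=0$ for real $v$, so solutions are bounded in $L^2H^{1+\beta/2}\subset L^2L^\infty$. The inequality $\|N(v)\|_{a-1}\le C\|v\|_{L^\infty}\|v\|_a$ and Gronwall's inequality then bound them in $H^a$. By the proof of Lemma A.2, $S$ is real analytic everywhere.

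Analytic continuation now gives $S(\zeta\phi)=S(0)+\zeta\phi$ for all real $\zeta$. On the other hand, $(N(v),v)=0$ and $\lambda_k\ge c_0$ give

$$\|Su\|_0\le e^{-c_0T}\|u\|_0+T\|f\|_0.$$

Letting $\zeta\to\infty$ shows that $\phi=0$. ∎

### C.2 Proof of Stability Bound

*Proof of Theorem 3.2.* Both upper bounds are in Lemma A.3. For the lower bound in (3.2) it suffices to treat $t=T$, since $\Theta$ is contained in the corresponding class for any shorter horizon.

Write $\|\cdot\|$ for the norm $\|\cdot\|_{[2a+\beta]}$ on fields, and suppose that the bound fails. Then there are $X_j\ne X'_j$ in $\Theta$, with time-$T$ operators $S_j$ and $S'_j$, such that

$$\varepsilon_j=\|X'_j-X_j\|,\qquad Y_j=\frac{X'_j-X_j}{\varepsilon_j},\qquad E_j=\frac{S'_j-S_j}{\varepsilon_j}$$

satisfy $\sup_{\mathsf U}\|E_j\|_0\to0$. Denote the components of $Y_j$ by $\phi_j$, $B_j$ (with symbol $b^j$) and $\tilde N_j$. Passing to a subsequence, we may assume that $X_j\to X$ and $X'_j\to X'$ in $\Theta$, that $\tilde N_j$ converges, and that $b^j_k$ converges for each $k$. Since $\varepsilon_j$ is bounded, $S=S'$ on $\mathsf U$. Theorem 3.1(b) gives $X=X'$.

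**Step 1: approximate commutation.** By Lemma A.3, the $E_j$ are uniformly bounded on $\mathcal O$. Take any points $x_j+iy_j\in\mathcal B$ with $x_j,y_j$ real, and any unit vectors $\chi_j\in H^0$. The holomorphic functions $\zeta\mapsto(E_j(x_j+\zeta y_j),\chi_j)$ are uniformly bounded on $|\zeta|<3$ and tend to zero for real $\zeta$. By Vitali's theorem they tend to zero at $\zeta=i$. Hence

$$\eta_j:=\sup_{\mathcal B}\|E_j\|_0\to0.$$

Define $R_j(u)=DS_j(u)Y_j(u)-Y_j(S_ju)$. The commutation identities for $(X_j,S_j)$ and $(X'_j,S'_j)$ give

$$R_j(u)=-DE_j(u)X'_j(u)+\varepsilon_j^{-1}\big(X'_j(S'_ju)-X'_j(S_ju)\big).\tag{C.3}$$

The second term is holomorphic on $\mathcal B$, and by (A.3) its $H^{-\beta}$ norm is at most $C\eta_j$. Cauchy's estimates control the first term. So $R_j(u)\to0$ in $H^{-\beta}$ at every test point.

**Step 2: the forcings converge.** At $u=0$ we have

$$\phi_j=DS_j(0)\phi_j+B_jS_j(0)+\tilde N_j(S_j(0))-R_j(0).$$

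The first three terms on the right are bounded in $H^0$, and the last tends to zero in $H^{-\beta}$. Along a further subsequence, $\phi_j$ therefore converges in $H^{-\beta}$.

**Step 3: the symbols converge.** Fix a test point $u$ and frequencies $\ell,n$. We evaluate $(D^2R_j[h_1,h_2],e_n)$ in two ways, for large $|k|$.

First use (C.3). We have $\|h_i\|_a\le C|k|^a$ and $\|DX'_jh_i\|_a\le C|k|^{a+\beta}$, while $X'_j(u)$ and $D^2X'_j[h_1,h_2]$ are bounded in $H^a$. Cauchy's estimates on $\mathcal B$ give

$$|(D^2R_j[h_1,h_2],e_n)|\le C\eta_j|k|^{2a+\beta}.$$

Next use the definition of $R_j$, written as

$$R_j(u)=\big[DS_j(u)(\phi_j-\tilde N_j(u))-Y_j(S_ju)\big]-DS_j(u)B_ju.$$

Since $\|Y_j\|=1$, Lemmas A.2 and A.3 show that the bracket is a uniformly bounded holomorphic map from $\mathcal B$ to $H^{-\beta}$. Its second derivative in the directions $h_1,h_2$ is therefore $O(|k|^{2a})$. The second derivative of $DS_j(u)B_ju$ is

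$$D^3S_j[B_ju,h_1,h_2]+b^j_{k,\ell}D^2S_j[h_1,h_2].$$

The first summand is also $O(|k|^{2a})$, because $u$ is a fixed trigonometric polynomial. Comparing the two evaluations, we find

$$|b^j_{k,\ell}|\,\big|(D^2S_j[h_1,h_2],e_n)\big|\le C\big(\eta_j+|k|^{-\beta}\big)|k|^{2a+\beta},\tag{C.4}$$

with $C$ independent of $j$ and $k$.

We claim that $\langle k\rangle^{-2a-2\beta}b^j_k\to0$ as $j$ and $|k|$ tend jointly to infinity. It suffices to check this on sequences for which $k\to\infty$ along some $\omega$. Let $\ell$ be active for $\omega$ and the limit equation $X$, and choose $u,n$ with $(W(u),e_n)\ne0$. We have $N_j\to N$, and Lemma A.3 with Cauchy's estimates gives $DS_j(u)\to DS(u)$ as operators from $H^a$ to $H^0$. Since Lemma B.1(c) is uniform over $\Theta$,

$$-\lambda^j_{k,\ell}\,(D^2S_j[h_1,h_2],e_n)\to(W(u),e_n)\ne0.$$

Thus (C.4) gives $b^j_{k,\ell}=o(|k|^{2a+2\beta})$. Applying this to the three terms of (B.1) proves the claim. Together with pointwise convergence, the claim shows that $\langle k\rangle^{-2a-2\beta}b^j_k$ converges uniformly in $k$.

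**Step 4: contradiction.** Steps 2 and 3 show that $Y_j$ converges in norm to a field $Y$ with $\|Y\|=1$. At a test point, $S_ju\to Su$ in every $H^m$. The operators $DS_j(u)$ are uniformly bounded from $H^{-\beta}$ to $H^0$, so they converge strongly on $H^{-\beta}$. Since $R_j(u)\to0$, the limit $Y$ satisfies (3.1). By Theorem 3.1(a), $Y=\rho X$ with $\rho\ne0$.

Now apply (A.4) to $X_j,X'_j$, with a test point $u$ and smooth $\chi$. Both trajectories converge to $v(t)=S_tu$ in every $H^m$, uniformly in time, by Lemmas A.2 and A.3 and interpolation. By Lemma A.1, the adjoint solutions converge in the same way to the adjoint solution $\psi$ of $X$. Dividing (A.4) by $\varepsilon_j$ and passing to the limit gives

$$0=\rho\int_0^T(X(v),\psi)\,dt=\rho T\,(DS(u)X(u),\chi).$$

The integrand is constant because $X(v)=\dot v$ solves the linearized equation. By injectivity, $X(u)=0$ at every test point. This contradicts $DX(0)=-A\ne0$, and (3.2) is proved.

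**Step 5: the lower bound in (3.3).** Let $X,X'\in\Theta$, $Y=X'-X$, and $\varepsilon=\sup_t\mathsf d(S_t,S'_t)$. By (3.2), $\|\tilde N\|+\|\phi\|_{-\beta}\le C\varepsilon$. Fix $k$, and let $v,v'$ be the two trajectories from $u=\frac12U_0\langle k\rangle^{-a}(e_k+e_{-k})$. By (A.3), $z=v'-v$ satisfies

$$\|z\|_0\le\varepsilon,\qquad\|\dot z+Bv'\|_{-\beta}\le C\varepsilon.$$

Integrate the $k$th coefficient up to $t_k=\eta\langle k\rangle^{-\beta}$, where $\eta\le T$ is a constant. This gives

$$|b_k|\,\Big|\int_0^{t_k}v'_k\,dt\Big|\le C\varepsilon.$$

Since $\|\dot v'\|_{a-\beta}\le C$, we have $|v'_k(t)-u_k|\le C\eta\langle k\rangle^{-a}$ on $[0,t_k]$. For small fixed $\eta$, the integral therefore has modulus at least $c\langle k\rangle^{-a-\beta}$. Hence $\|Y\|_{[a]}\le C\varepsilon$. ∎

### C.3 Proofs of the Corollaries

Suppose that $\Theta$ has slack, and let $X$ be a member that witnesses it. By Lemma A.2(c), there are $c,k_0>0$ such that adding $c\langle k\rangle^\beta$ to $\lambda_k$ on any symmetric subset of $\{|k|\ge k_0\}$ produces a member of $\Theta$.

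*Proof of Corollary 3.3.* The inequalities follow from Theorem 3.2 and (2.1). Modifying the single pair $\pm k$ gives $\|X-X'\|_{[\tau]}\asymp|k|^{-\tau}$. By Theorem 3.2, the distance at time $t_1$ is then of order $|k|^{-2a-\beta}$, while the uniform distance is of order $|k|^{-a}$. ∎

*Proof of Corollary 3.4.* By (3.2), it suffices to cover $\Theta$ in $\|\cdot\|_{[\tau]}$ with $\tau=2a+\beta$. Quantizing each $\lambda_k$ shows that the symbols have entropy at most

$$\sum_{\langle k\rangle^\tau\le C/\varepsilon}\log\Big(1+\frac C{\varepsilon\langle k\rangle^\tau}\Big)\le C\varepsilon^{-d/\tau}.$$

The nonlinearities have entropy $O(\log1/\varepsilon)$. The forcings lie in a ball of $H^{2a}$, whose entropy in $H^{-\beta}$ is $O(\varepsilon^{-d/\tau})$.

For the lower bound, modify $X$ on all symmetric subsets of $\{L\le|k|\le2L\}$, with $L$ large. This produces at least $2^{c'L^d}$ equations at mutual distance at least $c'L^{-\tau}$. Take $L\asymp\varepsilon^{-1/\tau}$. ∎

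### C.4 Proof of Learning Bound

*Proof of Theorem 3.5.* Let $E=\hat S_T-S$. By (3.5) and the triangle inequality, $\|E\|_{L^2(\mu)}\le2\mathcal L(\Psi,S)^{1/2}$. By Lemma A.2, $E$ is holomorphic and uniformly bounded on $\mathcal O$. We pass from the mean-square norm to the supremum norm by the method of [1, 7].

Define $p\in(0,1)$ by $\kappa=2(1-p)/(2-p)$. The assumption on $\kappa$ allows us to choose $\vartheta$ with $d/p<\vartheta<r-a-d/2$. Set $\varrho_k=1+\eta\langle k\rangle^\vartheta$. The filled Bernstein ellipse with parameter $\varrho_k$ lies within distance $\varrho_k-1$ of $[-1,1]$, and $\sum_k\langle k\rangle^{2(\vartheta+a-r)}<\infty$. For small $\eta>0$, formula (3.4) therefore maps the product of these ellipses into $\mathcal O$.

Expand $E$ in the orthonormal tensor Legendre polynomials of the variables $y_k$. Write $E_{\mathbf n}\in H^0$ for the coefficients, indexed by finitely supported $\mathbf n=(n_k)$. The corresponding polynomial has supremum norm $w_{\mathbf n}=\prod_k(2n_k+1)^{1/2}$.

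By Bernstein's theorem, a holomorphic function bounded by one on the ellipse with parameter $\varrho$ is uniformly within $2\varrho^{1-n}/(\varrho-1)$ of a polynomial of degree less than $n$ on $[-1,1]$. Its $n$th Legendre coefficient obeys the same bound. Applying this one variable at a time gives

$$\|E_{\mathbf n}\|_0\le C\prod_{k:\,n_k>0}C_1\varrho_k^{-n_k},\qquad C_1=2(1+\eta)/\eta.$$

Since $\varrho_k\ge1+\eta$ and $\sum_k\varrho_k^{-p}<\infty$,

$$\sum_{\mathbf n}w_{\mathbf n}^{2-p}\|E_{\mathbf n}\|_0^p\le C\prod_k\Big(1+C_1\sum_{n\ge1}(2n+1)\varrho_k^{-pn}\Big)\le C.$$

Hölder's inequality and Parseval's identity now yield

$$\sum_{\mathbf n}w_{\mathbf n}\|E_{\mathbf n}\|_0\le\Big(\sum_{\mathbf n}w_{\mathbf n}^{2-p}\|E_{\mathbf n}\|_0^p\Big)^{\frac1{2-p}}\Big(\sum_{\mathbf n}\|E_{\mathbf n}\|_0^2\Big)^{\frac{1-p}{2-p}}\le C\|E\|_{L^2(\mu)}^\kappa.$$

The Legendre series thus converges uniformly. Its sum equals $E$ almost everywhere, and hence everywhere by continuity. Therefore

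$$\sup_{u\in\operatorname{supp}\mu}\|E(u)\|_0\le C\,\mathcal L(\Psi,S)^{\kappa/2}.$$

The support of $\mu$ contains the real ball of radius $U_1$ in $H^r$. By persistence of regularity, every member of $\Theta$ satisfies Condition 2.2 with $a$ replaced by $r$ and $\mathsf U$ replaced by this ball. The lower bound in (3.2) for that class gives

$$\|\hat X-X\|_{[2r+\beta]}\le C\,\mathcal L(\Psi,S)^{\kappa/2}.$$

Finally, the upper bound in (3.3) for the original class and (2.1) give

$$\sup_{t\le T}\mathsf d(\hat S_t,S_t)\le C\|\hat X-X\|_{[a]}\le C\|\hat X-X\|_{[2r+\beta]}^{\frac a{2r+\beta}}\le C\,\mathcal L(\Psi,S)^{\frac{\kappa a}{4r+2\beta}}.\qquad∎$$
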